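# EXACT OPTIMALITY OF THE ITERATIVE OPTIMAL STOPPING METHOD IN AN ORACLE MODEL FOR IMPULSE CONTROL, WITH APPLICATIONS TO POLICY ITERATION AND PARALLEL ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how fast an impulse control problem can be solved by reduction to optimal stopping problems and linear equations. Suppose that the discount rate is 1, the running reward lies in $[0,1]$, and each impulse costs at least $c\in(0,1)$. We consider all randomised algorithms that learn about the generator only through $n$ exactly solved subproblems. These may be optimal stopping problems, evaluations of impulse strategies, or control problems with a bounded number of candidate impulses per state. We show that the smallest worst-case uniform error, over finite state spaces of arbitrary size, is exactly $\frac12(1-c)^n$. Iterative optimal stopping achieves this bound for every conservative Feller process (see Theorem 2.1 and Theorem 2.2). We apply the method to discounted Markov decision processes, where value iteration and policy iteration are exactly optimal in the corresponding model (see Theorem 3.1). Finally, for deterministic algorithms that use stopping problems and linear equations, we obtain a lower bound of the same order on problems of polynomial size, even with parallel calls (see Theorem 4.1).

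Optimal stopping; Impulse control; Feller process; Iterative optimal stopping; Policy iteration; Oracle complexity.

2020 *Mathematics Subject Classification.* Primary 60G40; 93E20; 68Q17. Secondary 90C40.

## 1. Introduction

Solving an impulse control problem through a sequence of optimal stopping problems goes back to Bensoussan and Lions [1] for diffusions and to Robin [2] for Feller processes. Hanouzet and Joly [3] proved that such iterations converge geometrically. Dai and Menoukeu-Pamen [4] extended the method to monotone convex operators and viscosity solutions associated with a general Feller generator.

More precisely, let $X$ be a Feller process with generator $\mathcal A$, and let $\mathcal M$ be an intervention operator. With discount rate 1, the value function $V$ solves

$$\min\{V-\mathcal AV-f,\;V-\mathcal MV\}=0. \tag{1.1}$$

The iterative optimal stopping method computes $w_0=0$ and $w_{n+1}=\mathcal Tw_n$, where

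$$\mathcal Tw(x):=\sup_\tau \mathbf E^x\Big[\int_0^\tau e^{-s}f(X(s))\,ds+e^{-\tau}\mathcal Mw(X(\tau))\Big]. \tag{1.2}$$

If $0\le f\le1$ and each impulse costs at least $c$, the rate in [4, Corollary 2.1] is $1/(1+c)$. This guarantees accuracy $\varepsilon$ after about $c^{-1}\log(1/\varepsilon)$ stopping problems, which is slow for small costs.

The usual alternatives are policy iteration and penalty schemes [5, 6, 7]; see [8] for a comparison in regime switching models. These methods solve equations that account for arbitrarily many impulses at once. On a fixed discretisation, policy iteration can converge superlinearly [9]. One may therefore ask whether some combination of these tools has a better guarantee that, like the one in [4], does not depend on the process.

We show that none has. We follow the oracle approach of Nemirovski and Yudin [10]. The algorithm knows the rewards and the admissible impulses, and it may compute and randomise freely. It learns about $\mathcal A$ through *calls*, each of which returns the exact solution of a subproblem on the whole state space. A subproblem may be an optimal stopping problem, the evaluation of a randomised impulse strategy, a combination of the two, or a Bellman equation with a bounded number of such alternatives. For $n$ calls we prove

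$$\inf_{\text{algorithms}}\ \sup_{\text{finite problems}}\ \mathbf E\|\widehat w-V\|_\infty=\tfrac12(1-c)^n, \tag{1.3}$$

where $\widehat w$ is the output. The infimum is attained by $w_n+\frac12(1-c)^n$. The same argument gives the exact minimax errors for Markov decision processes accessed through Bellman backups and policy evaluations.

The closest earlier lower bounds concern particular families of algorithms. The authors of [11, 12] treat methods whose iterates lie in the span of earlier iterates and Bellman backups. Their examples have a single action, so one policy evaluation solves them. The authors of [13] show that the rate given by the discount factor is optimal within policy mirror descent, including policy iteration. The work [14] gives exponential lower bounds for Howard's algorithm, and [15] gives sharp rates for one policy iteration scheme in optimal stopping. Lower bounds for arbitrary algorithms are known when a query reads one input entry or concerns one state and action [16, 17, 18]. Such queries reveal much less than the calls used here. To the best of our knowledge, no matching lower bound was known for arbitrary algorithms with exact policy evaluations or exact optimal stopping solutions.

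Our examples have levels, each containing a hidden set of good states, and one call can uncover only one more level. This is a form of pointer chasing [19]. The sets come from the Nisan–Wigderson design [20]; a large family of nearly orthogonal actions is also used in [18]. The main difficulty is that one exact answer can encode a whole transition matrix. We prevent this by a small Gaussian perturbation of the generator, and we condition on Gaussian projections as in [21]. The perturbation links each level to all lower ones. This keeps the algorithm from isolating a very small signal and passing it through several levels in one call.

Let us state the limits of these results. They count calls, and they do not bound the running time of algorithms that read the generator directly. The examples behind (1.3) have a number of states that is superexponential in $n$. Section 4 gives examples of polynomial size, for deterministic algorithms and with a loss in the exponent.

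The paper proceeds as follows. Section 2 defines the model and proves (1.3). Section 3 treats Markov decision processes. Section 4 deals with problems of polynomial size, parallel calls and occupation measures.

The following notation is used throughout:

- $\mathcal C_b(\mathsf E)$ is the space of bounded continuous functions on $\mathsf E$, with norm $\|\cdot\|_\infty$;
- $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm;
- $|S|$ is the cardinality of a finite set $S$, and $[m]:=\{1,\dots,m\}$.

## 2. Problem formulation and main theorems

Fix $c\in(0,1)$. Let $\Gamma(x)\subseteq\mathsf E$ be the set of states that can be reached from $x$ by an impulse, and put

$$\mathcal Mw(x):=\sup_{y\in\Gamma(x)}\big(w(y)+K(x,y)\big).$$

**Assumption 2.1.**

*(i) $X$ is a conservative Feller process on a locally compact separable metric space $\mathsf E$. Moreover, $f\in\mathcal C_b(\mathsf E)$ and $0\le f\le1$.*

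*(ii) $x\in\Gamma(x)$ for all $x$, $K\le-c$, and $\mathcal M$ maps $\mathcal C_b(\mathsf E)$ into itself.*

A discount rate $a>0$ and a general bounded $f$ reduce to this case by scaling. The cost bound $c$ then becomes $ac/(\sup f-\inf f)$, provided this number is less than 1.

We recall [4, Theorem 2.1]. For $f,g\in\mathcal C_b(\mathsf E)$, the value function of the stopping problem with rewards $f$ and $g$ is the unique viscosity solution in $\mathcal C_b(\mathsf E)$ of $\min\{w-\mathcal Aw-f,w-g\}=0$. Hence $\mathcal T$ maps $\mathcal C_b(\mathsf E)$ into itself, and its fixed points are the viscosity solutions of (1.1). On a finite state space these equations hold pointwise. Our lower bounds use only finite state spaces, so we define the model there.

**Definition 2.1.** A *call of width* $L$ is an equation

$$\min_{1\le l\le L}\Big\{\alpha_l(x)u(x)-\theta_l(x)\mathcal Au(x)-\sum_{y\in\Gamma(x)\setminus\{x\}}b_l(x,y)u(y)-h_l(x)\Big\}=0,\qquad x\in\mathsf E. \tag{2.1}$$

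The coefficients are arbitrary real numbers subject to

$$\alpha_l>0,\qquad \theta_l\ge0,\qquad b_l\ge0,\qquad \sum_y b_l(x,y)\le\alpha_l(x).$$

The *answer* is the exact pair $(u,\mathcal Au)$ if (2.1) has a unique solution, and an error message otherwise.

**Definition 2.2.** An *algorithm with $n$ calls* is given $(\mathsf E,f,\Gamma,K)$ and a random seed $\omega$, but not $\mathcal A$. Each call is a measurable function of $\omega$ and the earlier answers. So is the output $\widehat w:\mathsf E\to\mathbb R$.

**Remark 2.1.** Each of the following is a single call.

(i) Any optimal stopping problem for $X$, also after a time change and with a positive state-dependent discount rate. Take $L=2$ and $b_l=0$, and let the second expression be $u-g$.

(ii) The evaluation of a stationary impulse strategy with arbitrary rewards. Take $L=1$. The interventions may be randomised, and they may be immediate or occur at a finite rate.

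(iii) The computation of $\mathcal Av$ for a given $v$. Take the equation $u-v=0$.

(iv) The impulse control problem itself, restricted to $L-1$ candidate impulses at each state.

By (iv), some bound on $L$ is needed. We allow any bound that is fixed independently of the problem.

### 2.1. The error of iterative optimal stopping

The next lemma is the concavity argument of [3], arranged to give the best constant.

**Lemma 2.1.** *Suppose Assumption 2.1 holds. Let $v,w\in\mathcal C_b(\mathsf E)$ take values in $[0,1]$, and let $t\in[0,1]$. If $1-v\ge(1-t)(1-w)$, then*

$$1-\mathcal Tv\ge\big(1-(1-c)t\big)(1-\mathcal Tw).$$

*Proof.* Put

$$C(g)(x):=\inf_\tau\mathbf E^x\Big[\int_0^\tau e^{-s}(1-f)(X(s))\,ds+e^{-\tau}g(X(\tau))\Big],$$

so that $1-\mathcal Tw=C(1-\mathcal Mw)$. The map $C$ is monotone. Since $1-f\ge0$, we have $C(sg)\ge sC(g)$ for $s\in[0,1]$. Also $C(g)=C(g\wedge1)$, because continuing for ever after $\tau$ costs at most $e^{-\tau}$.

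For $k\ge c$ and $z\ge0$,

$$k+(1-t)z=tk+(1-t)(k+z)\ge(tc+1-t)\big((k+z)\wedge1\big).$$

Take $k=-K(x,y)$ and $z=1-w(y)$, and take the infimum over $y\in\Gamma(x)$. This gives

$$1-\mathcal Mv\ge\big(1-(1-c)t\big)\big((1-\mathcal Mw)\wedge1\big).$$

Applying $C$ proves the claim. □

**Theorem 2.1.** *Suppose Assumption 2.1 holds. Then $\mathcal T$ has a unique continuous fixed point $V$ with values in $[0,1]$, and*

$$0\le V-w_n\le(1-c)^n\qquad\text{for all }n\ge0.$$

*Proof.* The operator $\mathcal T$ is monotone and nonexpansive, and it preserves the set of continuous functions with values in $[0,1]$. Every $v$ in this set satisfies the hypothesis of Lemma 2.1 with $w=0$ and $t=1$. By induction,

$$0\le\mathcal T^nv-w_n\le(1-c)^n(1-w_n)\le(1-c)^n.$$

Taking $v=w_k$ shows that $(w_n)$ converges uniformly, and the limit is a fixed point. Taking for $v$ any fixed point with values in $[0,1]$ gives uniqueness and the estimate. □

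### 2.2. Hidden transition laws

Fix $n\ge0$ and $L\ge1$. Let $q$ be a large prime, and put

$$d:=8n^2+10,\qquad\sigma:=q^{-5},\qquad\eta:=q^{-7}.$$

All limits below are taken as $q\to\infty$, and they are uniform over algorithms.

Let $D:=\mathbb F_q^2$, and let $\mathcal S$ be the family of graphs of the polynomials over $\mathbb F_q$ of degree less than $d$. Then $\mathcal S$ covers $D$, and

$$|\mathcal S|=q^d,\qquad |S|=q,\qquad |S\cap T|<d\quad\text{for distinct }S,T\in\mathcal S. \tag{2.2}$$

Let $D_j:=\{j\}\times D$ for $0\le j\le n$, and let $D_{<j}:=D_0\cup\dots\cup D_{j-1}$. Let $\partial$ be an extra point.

Take independent uniform random permutations $\pi_1,\dots,\pi_{n+1}$ of $\mathcal S$. Fix $S_0^*\in\mathcal S$, and define the hidden sets

$$S_j^*:=\pi_j^{-1}(S_{j-1}^*),\qquad 1\le j\le n+1.$$

When we work at level $j$, we write $\mu_T\in\mathbb R^{D_{<j}}$ for $1-1/q$ times the uniform distribution on $\{j-1\}\times T$. Note that $|\mu_T|\le1$ and $|\mu_T-\mu_{T'}|\le1$.

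For $1\le j\le n+1$ and $S\in\mathcal S$, define

$$p_{j,S}:=\mu_{\pi_j(S)}+q^{-4}\mathbf 1+\sigma Z_{j,S}\in\mathbb R^{D_{<j}}. \tag{2.3}$$

Here the $Z_{j,S}$ are standard Gaussian vectors, independent of each other, of the permutations and of $\omega$.

Let $\Omega_0$ be the event that all their coordinates lie in $[-q,q]$. There are polynomially many coordinates in $q$, so $\mathbf P(\Omega_0)\to1$. On $\Omega_0$ we have $p_{j,S}\ge\mu_{\pi_j(S)}$, and the total mass of $p_{j,S}$ is at most

$$1-q^{-1}+2(n+1)q^{-2}\le1.$$

We then regard $p_{j,S}$ as a probability distribution by placing the remaining mass at $\partial$.

The next definition isolates the property of calls that the proof uses.

**Definition 2.3.** A *layered call* consists of values of $u$ on $D_0\cup\{\partial\}$ and, for $1\le j\le n$, maps $\Phi_j:\mathbb R^{\mathcal S}\to\mathbb R^{D_j}$ and weights $\beta_j\ge0$ such that

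$$|\Phi_j(y)-\Phi_j(y')|\le\sum_{S\in\mathcal S}\beta_j(S)\,|y(S)-y'(S)|,\qquad\sum_{S\in\mathcal S}\beta_j(S)\le Lq^2. \tag{2.4}$$

Its answer is $(y_1,\dots,y_{n+1})$, computed for increasing $j$ from

$$z_j:=(u-u(\partial))|_{D_{<j}},\qquad y_j(S):=u(\partial)+\langle p_{j,S},z_j\rangle,\qquad u|_{D_j}:=\Phi_j(y_j)\ \ (j\le n). \tag{2.5}$$

On $\Omega_0$, the number $y_j(S)$ is the mean of $u$ under $p_{j,S}$. The recursion also makes sense outside $\Omega_0$, so we do not condition on that event.

Now fix an algorithm that makes $n$ layered calls, and write $z_{ij}$ and $y_{ij}$ for the vectors in call $i$. Write the component of $z_{ij}$ orthogonal to $z_{1j},\dots,z_{i-1,j}$ as $r_{ij}e_{ij}$. Here $r_{ij}\ge0$, and $e_{ij}$ is a unit vector if $r_{ij}>0$ and zero otherwise.

In every call, $z_j$ is a restriction of $z_{j+1}$. Restriction cannot increase the distance from a span. Therefore

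$$r_{i,j+1}\ge r_{ij}. \tag{2.6}$$

Put $\zeta_{ij}(S):=\langle Z_{j,S},e_{ij}\rangle$ if $e_{ij}\ne0$. Otherwise let $\zeta_{ij}(S)$ be a new independent standard Gaussian variable. Define

$$\xi_{ij}(S):=\langle\mu_{\pi_j(S)},e_{ij}\rangle+\sigma\zeta_{ij}(S). \tag{2.7}$$

Then, with $u(\partial)$ taken from call $i$,

$$y_{ij}(S)=u(\partial)+q^{-4}\langle\mathbf 1,z_{ij}\rangle+\sum_{i'<i}\langle z_{ij},e_{i'j}\rangle\,\xi_{i'j}(S)+r_{ij}\,\xi_{ij}(S). \tag{2.8}$$

Thus the whole run is a function of $\omega$ and the vectors $\xi_{ij}$. Each $e_{ij}$ is a function of $\omega$ and of the vectors $\xi$ whose indices precede $(i,j)$ in lexicographic order.

**Lemma 2.2.** *The variables $\zeta_{ij}(S)$ are independent standard Gaussian variables, independent of $(\omega,\pi_1,\dots,\pi_{n+1})$.*

*Proof.* Condition on $\omega$ and the permutations, and go through the pairs $(i,j)$ in lexicographic order. We claim that, given the variables $\zeta$ already met, the components of the $Z_{j,S}$ orthogonal to the directions already used at level $j$ are independent standard Gaussian vectors in those orthogonal complements.

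This holds at the start. The next direction $e_{ij}$ is determined by the variables already met, and it is either zero or a unit vector in the relevant complement. In both cases the $\zeta_{ij}(S)$ are conditionally independent standard Gaussian variables, independent of the remaining components. This proves the claim by induction, and the lemma follows. □

In particular, the event $\Omega_1$ that all $|\zeta_{ij}(S)|\le q$ has probability tending to 1.

For $1\le j\le n+1$, let $\mathcal F_j$ be generated by:

- $\omega$, the permutations $\pi_{j'}$ with $j'\ne j$, and all $\zeta_{ij'}$ with $j'\ne j$;
- the vectors $\xi_{ij}$ with $i<j$, and the vectors $\zeta_{ij}$ with $i\ge j$.

The set $S^*_{j-1}$ and all quantities in calls $1,\dots,j-1$ are $\mathcal F_j$-measurable. If $j\le n$, so are the choice of call $j$ and the quantities $z_{jj},e_{jj},r_{jj}$. The output is $\mathcal F_{n+1}$-measurable.

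Define the $\mathcal F_j$-measurable family

$$\mathcal N_j:=\big\{T\in\mathcal S:\ |\langle\mu_T-\mu_{S^*_{j-1}},e_{ij}\rangle|\le2\eta\ \text{ for all }i<j\big\}.$$

It consists of the sets that look like $S^*_{j-1}$ at level $j$ in the first $j-1$ calls. It contains $S^*_{j-1}$.

Given $\mathcal F_j$, choose $T_j$ uniformly from $\mathcal N_j$, independently of $\pi_j$. Let $\tau_T$ be the permutation of $\mathcal S$ that exchanges $T$ and $S^*_{j-1}$, and put $\pi_j':=\tau_{T_j}\circ\pi_j$. Then $\pi_j'(S_j^*)=T_j$. The permutations $\pi_j$ and $\pi'_j$ can differ only at $S_j^*$ and $\pi_j^{-1}(T_j)$.

**Lemma 2.3.** *For each permutation $\pi$, let $\mathcal L(\pi)\subseteq\mathcal S$ be $\mathcal F_j$-measurable. Then, with $\kappa:=e^{8n/q}$,*

$$\mathbf P\big(\Omega_1\cap\{S_j^*\in\mathcal L(\pi'_j)\}\,\big|\,\mathcal F_j\big)\le\kappa\,\max_\pi\frac{|\mathcal L(\pi)\cap\pi^{-1}(\mathcal N_j)|}{|\mathcal N_j|}.$$

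*Proof.* The permutation $\pi_j$ affects the run only through (2.7). By Lemma 2.2 and Bayes' formula, its conditional law given $\mathcal F_j$ is

$$\rho(\pi)\ \propto\ \exp\Big(-\frac1{2\sigma^2}\sum_{i<j}\sum_{S\in\mathcal S}\big(\xi_{ij}(S)-\langle\mu_{\pi(S)},e_{ij}\rangle\big)^2\Big).$$

Passing from $\pi_j$ to $\pi'_j$ changes at most $2n$ of the expressions being squared, each by at most $2\eta$. On $\Omega_1$, each of them has absolute value at most $\sigma q$ for $\pi=\pi_j$. Hence, on $\Omega_1$,

$$\log\frac{\rho(\pi_j)}{\rho(\pi_j')}\le2n\,\frac{4\sigma q\eta+4\eta^2}{2\sigma^2}\le\frac{8n}q.$$

Since $S_j^*=(\pi'_j)^{-1}(T_j)$, the probability in the statement is at most

$$\frac1{|\mathcal N_j|}\sum_{T\in\mathcal N_j}\sum_\pi\kappa\,\rho(\tau_T\pi)\,\mathbf 1\big\{(\tau_T\pi)^{-1}(T)\in\mathcal L(\tau_T\pi)\big\}.$$

For fixed $T$, the map $\pi\mapsto\tau_T\pi$ is a bijection. The last expression therefore equals

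$$\kappa\sum_\pi\rho(\pi)\,\frac{|\mathcal L(\pi)\cap\pi^{-1}(\mathcal N_j)|}{|\mathcal N_j|}.\qquad\square$$

The next lemma is the main step. Call $j$ may reveal $S_j^*$. We show that the direction which the same call uses at level $j+1$ hardly depends on this set.

**Lemma 2.4.** *We have $\mathbf P(|\mathcal N_{n+1}|\ge q^{10})\to1$.*

*Proof.* Put $m_j:=q^{\,d-8n(j-1)}$. Then $|\mathcal N_1|=|\mathcal S|=m_1$ and $m_{n+1}=q^{10}$. It suffices to show, for $1\le j\le n$, that

$$\mathbf P\big(\Omega_1,\ |\mathcal N_j|\ge m_j,\ |\mathcal N_{j+1}|<m_{j+1}\big)\to0. \tag{2.9}$$

*Step 1. The exchange hardly moves the next direction.* Let $\beta$ be the weights at level $j$ in call $j$, and put

$$\mathcal W:=\{S\in\mathcal S:\beta(S)>\eta/4\}.$$

This family is $\mathcal F_j$-measurable, and $|\mathcal W|\le4Lq^9$ by (2.4).

For a permutation $\pi$, let $z(\pi)$ be the vector $z_{j,j+1}$ obtained from (2.5) and (2.8) when $\xi_{jj}(S)$ is replaced by

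$$\langle\mu_{\pi(S)},e_{jj}\rangle+\sigma\zeta_{jj}(S)$$

and all earlier vectors $\xi$ are kept. Let $e(\pi)$ be the normalised component of $z(\pi)$ orthogonal to the $z_{i,j+1}$ with $i<j$, with $e(\pi)=0$ if that component vanishes. Both vectors are $\mathcal F_j$-measurable, and $e(\pi_j)=e_{j,j+1}$.

Suppose that neither $S_j^*$ nor $\pi_j^{-1}(T_j)$ belongs to $\mathcal W$. By (2.8), replacing $\pi_j$ by $\pi_j'$ changes $y_{jj}$ only at these two sets, and by at most $r_{jj}$ at each. By (2.4),

$$|z(\pi_j')-z(\pi_j)|\le\eta\,r_{jj}/2.$$

If $r_{jj}=0$, the two vectors coincide. If $r_{jj}>0$, the orthogonal component of $z(\pi_j)$ has length at least $r_{jj}$ by (2.6), and that of $z(\pi_j')$ is then nonzero. For nonzero vectors, $\big|v/|v|-v'/|v'|\big|\le2|v-v'|/|v|$. In both cases we obtain

$$|e(\pi'_j)-e_{j,j+1}|\le\eta. \tag{2.10}$$

*Step 2. Few sets have few neighbours.* For each $\pi$, partition $\mathcal S$ into cells according to the integer parts of the numbers

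$$\langle\mu_T,e\rangle/\eta,\qquad e\in\{e_{1,j+1},\dots,e_{j-1,j+1},e(\pi)\}.$$

The partition is $\mathcal F_j$-measurable and has at most $(3/\eta)^n$ cells. Let $\mathcal L(\pi)$ be the union of $\mathcal W$ and all cells with fewer than $m_{j+1}$ elements. Then

$$|\mathcal L(\pi)|\le4Lq^9+(3q^7)^n\,m_{j+1}.$$

Suppose that $S_j^*\notin\mathcal L(\pi'_j)$ and $\pi_j^{-1}(T_j)\notin\mathcal W$. Then (2.10) holds, so the cell of $S_j^*$ in the partition for $\pi'_j$ is contained in $\mathcal N_{j+1}$. This cell has at least $m_{j+1}$ elements.

Given $\mathcal F_j$ and $\pi_j$, the probability that $\pi_j^{-1}(T_j)\in\mathcal W$ is at most $|\mathcal W|/|\mathcal N_j|$. Together with Lemma 2.3, this bounds the probability in (2.9) by

$$\frac{(1+\kappa)\,4Lq^9+\kappa(3q^7)^n\,m_{j+1}}{m_j}\le\frac{4L(1+\kappa)}q+\kappa\Big(\frac3q\Big)^n.$$

The right-hand side tends to zero. □

**Proposition 2.1.** *Consider an algorithm that makes $n$ layered calls and outputs a family $\widehat{\mathcal L}\subseteq\mathcal S$.*

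*(i) If always $|\widehat{\mathcal L}|\le q$, then $\mathbf P(S^*_{n+1}\in\widehat{\mathcal L})\to0$.*

*(ii) Fix $\mathcal H\subseteq\mathcal S$ with $|\mathcal H|=\lfloor q^d/2\rfloor$. If $\widehat{\mathcal L}$ is always $\mathcal H$ or $\mathcal S\setminus\mathcal H$, then $\mathbf P(S^*_{n+1}\in\widehat{\mathcal L})\le\frac12+o(1)$.*

*Proof.* *(i)* Apply Lemma 2.3 with $j=n+1$ and $\mathcal L(\pi)=\widehat{\mathcal L}$, and use Lemma 2.4.

*(ii)* The family $\mathcal N_{n+1}$ is cut out of the points $\mu_T$ by $2n$ half-spaces of $\mathbb R^{q^2}$. These half-spaces have Vapnik–Chervonenkis dimension $q^2+1$. By Sauer's lemma [22], the number of possible values of $\mathcal N_{n+1}$ is at most

$$(q^d+1)^{2n(q^2+1)}=\exp\big(O(q^2\log q)\big).$$

For a fixed family $\mathcal N$ with $|\mathcal N|\ge q^{10}$, the set $\pi_{n+1}^{-1}(\mathcal N)$ is a uniform sample without replacement. By Hoeffding's inequality [23], the proportion of this sample lying in $\mathcal H$ differs from $\frac12$ by more than $1/q$ with probability at most $2e^{-q^8/2}$. A union bound and Lemma 2.4 show that, with probability tending to 1, the permutation $\pi=\pi_{n+1}$ satisfies

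$$|\widehat{\mathcal L}\cap\pi^{-1}(\mathcal N_{n+1})|\le\Big(\frac12+\frac1q\Big)|\mathcal N_{n+1}|. \tag{2.11}$$

The exchange $\tau_{T_{n+1}}$ preserves $\mathcal N_{n+1}$, so (2.11) then holds for $\pi'_{n+1}$ as well.

Put $\mathcal L(\pi):=\widehat{\mathcal L}$ if $\pi$ satisfies (2.11), and $\mathcal L(\pi):=\emptyset$ otherwise. Lemma 2.3 gives

$$\mathbf P(S^*_{n+1}\in\widehat{\mathcal L})\le\kappa\Big(\frac12+\frac1q\Big)+o(1).\qquad\square$$

### 2.3. Optimality of iterative optimal stopping

We now build an impulse control problem from the laws (2.3), on the event $\Omega_0$. Fix $\mathcal H$ as in Proposition 2.1 *(ii)*. Let $\gamma_j:=1-c$ for $j\le n$, and let $\gamma_{n+1}\in(0,1)$ be a parameter.

- The states are the points of $D_0,\dots,D_n$, the pairs $(j,S)$ with $1\le j\le n+1$ and $S\in\mathcal S$, and two points $\partial$ and $o$.
- The chain leaves $(j,S)$ at rate $\lambda_j:=\gamma_j/(1-\gamma_j)$ and jumps according to $p_{j,S}$. All other states are absorbing.
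- From $(j,x)\in D_j$ with $j\ge1$, an impulse may lead to any $(j,S)$ with $x\in S$. From $o$, it may lead to any $(n+1,S)$ with $S\in\mathcal H$. There are no other nontrivial impulses, and $K\equiv-c$.
- The reward $f$ equals 1 on the states $(j,S)$ and on $\{0\}\times S_0^*$. It equals 0 elsewhere.

Assumption 2.1 holds, and the data $(\mathsf E,f,\Gamma,K)$ are not random.

**Lemma 2.5.** *(i) Every call of width $L$ has a unique solution, and its answer can be computed from the answer to one layered call.*

*(ii) Uniformly on $\Omega_0$,*

$$V(j,x)=(1-c)^j\,\mathbf 1\{x\in S_j^*\}+O(1/q),\qquad (j,x)\in D_j, \tag{2.12}$$

$$V(n+1,S)=1-\gamma_{n+1}+\gamma_{n+1}(1-c)^n\,\mathbf 1\{S=S^*_{n+1}\}+O(1/q). \tag{2.13}$$

*Proof.* *(i)* On $D_0\cup\{\partial\}$, equation (2.1) says that $u=\max_l h_l/\alpha_l$.

At $s=(j,S)$ we have $\mathcal Au(s)=\lambda_j(y_j(S)-u(s))$. Hence (2.1) says that

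$$u(s)=\max_l\frac{h_l(s)+\theta_l(s)\lambda_j\,y_j(S)}{\alpha_l(s)+\theta_l(s)\lambda_j}.$$

This is a 1-Lipschitz function of $y_j(S)$.

At $x\in D_j$ with $j\ge1$, and at $x=o$, the equation says that

$$u(x)=\max_l\frac{h_l(x)+\sum_s b_l(x,s)u(s)}{\alpha_l(x)}.$$

These formulas determine $u$ and $\mathcal Au$ level by level. They have the form (2.5), and (2.4) holds with

$$\beta_j(S):=\sum_{x\in D_j}\sum_{l=1}^L\frac{b_l(x,(j,S))}{\alpha_l(x)}.$$

*(ii)* Equation (1.1) gives $V(\partial)=0$, $V(0,x)=\mathbf 1\{x\in S_0^*\}$, and

$$V(j,S)=1-\gamma_j+\gamma_j\langle p_{j,S},V\rangle.$$

For $1\le j\le n$, the term $1-\gamma_j=c$ pays exactly for one impulse. Since $V\ge0$, we obtain

$$V(j,x)=(1-c)\max_{S\ni x}\,\langle p_{j,S},V\rangle. \tag{2.14}$$

Suppose that (2.12) holds at level $j-1$. By (2.2) and (2.3),

$$\langle p_{j,S},V\rangle=(1-c)^{j-1}\frac{|\pi_j(S)\cap S^*_{j-1}|}q+O(1/q)=(1-c)^{j-1}\mathbf 1\{S=S_j^*\}+O(1/q).$$

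Both formulas follow by induction. □

We can now prove the main result.

**Theorem 2.2.** *Let $c\in(0,1)$, $n\ge0$, $L\ge1$ and $\delta\in(0,\frac12)$. For each statement below there are finite data $(\mathsf E,f,\Gamma,K)$, with $0\le f\le1$ and $K\equiv-c$, for which it holds.*

*(i) For every randomised algorithm with $n$ calls of width $L$, there is a generator $\mathcal A$ on $\mathsf E$ such that*

$$\|\widehat w-V\|_\infty>\frac{1-\delta}2\,(1-c)^n$$

*with probability at least $1-\delta$.*

*(ii) There is a state $o$, known in advance, with the following property. For every such algorithm, there is a generator such that*

$$|\widehat w(o)-V(o)|>\frac{1-\delta}2\,(1-c)^{n+1}$$

*with probability at least $\frac12-\delta$.*

*Proof.* By Lemma 2.5 *(i)*, the algorithm can be run with $n$ layered calls. Outside $\Omega_0$ we compute its answers by the same formulas. Proposition 2.1 therefore applies.

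*(i)* Take $\gamma_{n+1}=1-\delta/2$. Let $\widehat S$ maximise $S\mapsto\widehat w(n+1,S)$, with ties broken in a fixed order.

By (2.13), on $\Omega_0$ and for large $q$, the value $V(n+1,S^*_{n+1})$ exceeds every other $V(n+1,S)$ by more than $(1-\delta)(1-c)^n$. So if the asserted inequality fails, then $\widehat S=S^*_{n+1}$. By Proposition 2.1 *(i)*, this has probability tending to zero.

Hence, for large $q$, both $\Omega_0$ and the inequality hold with probability greater than $1-\delta$. By Fubini's theorem, some realisation of the permutations and Gaussian vectors in $\Omega_0$ gives the required generator. The choice of $q$ does not depend on the algorithm.

*(ii)* Take $\gamma_{n+1}=1-c$. By (1.1) and (2.13),

$$V(o)=(1-c)^{n+1}\,\mathbf 1\{S^*_{n+1}\in\mathcal H\}+O(1/q).$$

Let $\widehat{\mathcal L}:=\mathcal H$ if $\widehat w(o)>\frac12(1-c)^{n+1}$, and $\widehat{\mathcal L}:=\mathcal S\setminus\mathcal H$ otherwise. On $\Omega_0$ and for large $q$, failure of the asserted inequality implies $S^*_{n+1}\in\widehat{\mathcal L}$. Proposition 2.1 *(ii)* and Fubini's theorem complete the proof. □

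**Corollary 2.1.** *Fix $L\ge2$. Consider randomised algorithms with calls of width $L$, and all finite problems that satisfy Assumption 2.1. Then (1.3) holds. Moreover, for $0<\varepsilon<\frac12$, the least number of calls that guarantees uniform error at most $\varepsilon$ with any fixed positive probability is*

$$\Big\lceil\frac{\log(1/(2\varepsilon))}{-\log(1-c)}\Big\rceil.$$

*Proof.* By Theorem 2.1, the output $w_n+\frac12(1-c)^n$ has error at most $\frac12(1-c)^n$. It uses $n$ calls of width 2. The lower bounds follow from Theorem 2.2 *(i)* by letting $\delta\to0$. □

## 3. Application 1: Markov decision processes

Consider a finite Markov decision process with rewards $r(x,a)\in[0,1]$, discount factor $\gamma\in(0,1)$ and transition kernel $P$. Let $V^*$ and $Q^*$ be its optimal value and action-value functions. Let $V^\varpi$ be the value of a randomised stationary policy $\varpi$.

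The algorithm knows everything except $P$, and it may make two kinds of calls.

- A *backup* returns $(Pv)(x,a)$ for all $(x,a)$, for a chosen function $v$.
- An *evaluation* returns the action-value function of a chosen randomised stationary policy, for a chosen real reward function $h$.

### 3.1. Main results

**Theorem 3.1.** *Let $\gamma\in(0,1)$, $n\ge0$ and $\delta\in(0,\frac12)$. Consider any randomised algorithm that makes $n$ exact backups or evaluations.*

*(i) If it outputs an estimate $\widehat v$ of the optimal value at a given state $o$, then on some finite process*

$$|\widehat v-V^*(o)|>(1-\delta)\,\frac{\gamma^{n+1}}{2(1-\gamma)}$$

*with probability at least $\frac12-\delta$.*

*(ii) If it outputs a stationary policy $\widehat\varpi$, then on some finite process with a given initial state $o$,*

$$V^*(o)-V^{\widehat\varpi}(o)>(1-\delta)\,\frac{\gamma^{n+1}}{1-\gamma}$$

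*with probability at least $1-\delta$.*

*Proof.* Take the states $D_0\cup\dots\cup D_n\cup\{\partial,o\}$, and make $D_0\cup\{\partial\}$ absorbing. The reward is 1 on $\{0\}\times S_0^*$ and 0 elsewhere.

At $(j,x)$ with $j\ge1$, the actions are the sets $S\ni x$, with transition laws $p_{j,S}$. At $o$, the actions are the sets $S\in\mathcal H$ for *(i)* and all $S\in\mathcal S$ for *(ii)*, with transition laws $p_{n+1,S}$.

A backup is a layered call in which the maps $\Phi_j$ are constant. In an evaluation, the value function $u$ is known on the absorbing states and satisfies

$$u(j,x)=\sum_{S\ni x}\varpi(S\mid j,x)\,\big(h((j,x),S)+\gamma\,y_j(S)\big).$$

This is a layered call with $L=1$, and its answer determines the action-value function. So Proposition 2.1 applies.

The function $(1-\gamma)V^*$ satisfies (2.14) with $1-c=\gamma$. As in Lemma 2.5,

$$Q^*(o,S)=\frac{\gamma^{n+1}}{1-\gamma}\,\mathbf 1\{S=S^*_{n+1}\}+O(1/q).$$

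Statement *(i)* now follows as in Theorem 2.2 *(ii)*.

For *(ii)*, the family $\{S:\widehat\varpi(S\mid o)\ge1/q\}$ has at most $q$ elements. By Proposition 2.1 *(i)*, it misses $S^*_{n+1}$ with probability tending to 1. In that case, on $\Omega_0$,

$$V^{\widehat\varpi}(o)\le\sum_S\widehat\varpi(S\mid o)\,Q^*(o,S)=O(1/q),$$

whereas $V^*(o)=\gamma^{n+1}/(1-\gamma)+O(1/q)$. Fubini's theorem completes the proof. □

### 3.2. Examples

The two classical algorithms attain these bounds with $\delta=0$. We use the standard fact that one step of value iteration, or of policy iteration, multiplies the uniform distance from $V^*$ by at most $\gamma$ (see [24, Chapter 6]).

**Example 3.1.** *(Value iteration)* The function

$$v_0:=\max_a r(\cdot,a)+\frac{\gamma}{2(1-\gamma)}$$

is within $\gamma/(2(1-\gamma))$ of $V^*$. After $n$ backups, the error is at most $\gamma^{n+1}/(2(1-\gamma))$.

**Example 3.2.** *(Policy iteration)* A policy that maximises the immediate reward loses at most $\gamma/(1-\gamma)$. After $n$ evaluations, each followed by a greedy improvement, the loss is at most $\gamma^{n+1}/(1-\gamma)$.

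Hence momentum, regularisation and randomisation cannot improve either worst-case guarantee in this model, as long as the guarantee is independent of the numbers of states and actions.

## 4. Application 2: Parallel algorithms and problems of polynomial size

The examples above are large and have many impulses per state. In this section we show that, for deterministic algorithms, neither feature is the cause of the slow rate.

We allow three kinds of calls:

(a) calls (2.1) of any width with all $b_l=0$, in particular optimal stopping problems for $X$;

(b) linear equations, that is, calls (2.1) with $L=1$;

(c) transposes of the linear equations in (b), with an arbitrary right-hand side.

Calls of kind (c) return the solution of the transposed equation. They include the computation of discounted occupation measures. The algorithm works in *rounds*, and all calls in one round are chosen before any of them is answered.

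### 4.1. Main results

We use the following familiar rounding principle (compare [25]).

**Lemma 4.1.** *Suppose that a finite product of polytopes contains a solution of $\nu$ linear equations. Then it contains a solution in which all but at most $\nu$ components are vertices.*

*Proof.* Take an extreme point of the set of solutions. If $\nu+1$ components were not vertices, each could move both ways along some segment. A nontrivial combination of these moves would preserve the $\nu$ equations. This contradicts extremality. □

**Theorem 4.1.** *Let $c\in(0,1)$. Let $n,J,k\ge1$ and $\ell\ge2$ be integers with $N:=\ell^k\ge1/c$. There are data $(\mathsf E,f,\Gamma,K)$ with $0\le f\le1$, $K\equiv-c$, at most $\ell$ nontrivial impulses per state, and*

$$|\mathsf E|\le6(n+2)(Jn+1)N^3,$$

*for which the following holds. For every deterministic algorithm with $n$ rounds of at most $J$ calls of kinds (a), (b) and (c), there is a generator such that*

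$$\|\widehat w-V\|_\infty\ge\tfrac12(1-c)^{(k+2)(n+1)}.$$

*Proof.* Put $\nu:=Jn+1$ and $m:=2\nu N^2$. Let

$$\Sigma:=\Big\{s\in\mathbb R^N:\ \sum_a s(a)=0,\ \ s(a)\ge-\frac1{N-1}\text{ for all }a\Big\}.$$

The largest coordinate of a point of this simplex is nonnegative. At a vertex it equals 1.

*Step 1. The problems.* There are absorbing *roots* $(j,x)$ for $0\le j\le n+1$ and $x\in[m]$. At level 0, let $f(0,x)=M_0(x)$, where $M_0$ is the indicator function of $[m/N]$.

To each root with $j\ge1$, attach a complete $\ell$-ary tree of depth $k$. Its vertices of depth less than $k$, including the root, are absorbing states with $f=0$. Each edge is a state with $f=1$. It is reached by an impulse from its upper endpoint, and the chain leaves it at rate $\lambda:=(1-c)/c$.

From an edge that does not end in a leaf, the chain jumps to the lower endpoint. From the $a$-th of the $N$ remaining edges, it jumps to the root $(j-1,x')$ with probability

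$$\frac{1+s_j(x,a)\,t_j(x')}m.$$

Here $s_j(x,\cdot)\in\Sigma$, $t_j\in[-1,N-1]^m$ and $\langle t_j,\mathbf 1\rangle=0$. These conditions make the displayed numbers a probability distribution. Each tree has at most $3N$ states, which gives the bound on $|\mathsf E|$.

We fix $t_1:=NM_0-\mathbf 1$ and choose the other parameters while the algorithm runs.

*Step 2. What the calls see.* In a call of kind (a) or (b), let $u_j$ be the restriction of the solution to the roots of level $j$. The parameters of level $j$ enter only through

$$y_j:=\frac{\langle\mathbf 1,u_{j-1}\rangle}m\,\mathbf 1+\frac{\langle t_j,u_{j-1}\rangle}m\,s_j. \tag{4.1}$$

The vector $u_j$ is an affine function of $y_j$, determined by the call. For kind (a) this function is constant, since the roots are absorbing.

A call of kind (c) is solved from the top level downwards. Let $v$ be its solution, and let $\psi_j$ be the restriction of $\lambda\theta_1v$ to the last edges of level $j$. The parameters of level $j$ enter only in the equations at the roots of level $j-1$, through

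$$\frac{\langle\psi_j,\mathbf 1\rangle}m\,\mathbf 1+\frac{\langle\psi_j,s_j\rangle}m\,t_j. \tag{4.2}$$

*Step 3. The answers.* Before round $i$, the parameters $t_1,\dots,t_i$ and $s_1,\dots,s_{i-1}$ have been fixed. We answer the calls of round $i$ by omitting the second term of (4.1) for $j>i$, and the second term of (4.2) for $j\ge i$.

This determines the answers of kind (c). For a call of kind (a) or (b), it gives $u_i=\varphi+\Psi s_i$, with a known vector $\varphi$ and a known linear map $\Psi$. To complete these answers we choose $t_{i+1}$ and then $s_i$.

Choose $t_{i+1}\in[-1,N-1]^m$ orthogonal to $\mathbf 1$, to the vectors $\varphi$ of this round, and to the vectors $u_i$ announced in earlier rounds. These are at most $\nu$ homogeneous equations. By Lemma 4.1, we may take all but at most $\nu$ coordinates in $\{-1,N-1\}$. Since the coordinates sum to zero, the set

$$I_i:=\{x\in[m]:t_{i+1}(x)=N-1\}$$

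has at least $m/N-\nu$ elements.

Put $s_i(x,\cdot)=0$ for $x\notin I_i$. On $I_i$, choose $s_i$ so that:

- $\langle t_{i+1},\Psi s_i\rangle=0$ for each call of kind (a) or (b) in this round;
- $\langle\psi_i,s_i\rangle=0$ for each call of kind (c) made so far.

Again there are at most $\nu$ homogeneous equations. By Lemma 4.1, we may take $s_i(x,\cdot)$ to be a vertex of $\Sigma$ for all but at most $\nu$ points of $I_i$. With $M_i(x):=\max_a s_i(x,a)$, we obtain

$$\frac{\langle t_{i+1},M_i\rangle}m\ge\frac{N-1}m\Big(\frac mN-2\nu\Big)=\Big(1-\frac1N\Big)^2\ge(1-c)^2. \tag{4.3}$$

The bound $(1-c)^2$ also holds for $i=0$, by the choice of $t_1$.

After round $n$, only $s_{n+1}$ remains to be chosen. We require it to be orthogonal to all vectors $\psi_{n+1}$. One choice is $s_{n+1}=0$. By Lemma 4.1, there is another choice with $M_{n+1}(x)=1$ for some $x$.

For both choices, every omitted term is zero. Hence all answers are correct for both generators, and the algorithm gives the same output for both.

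*Step 4. The values.* As in (2.14), the reward collected on an edge pays for the impulse leading to it. Writing $V_j$ for the value function on the roots of level $j$, we get

$$V_j(x)=(1-c)^k\max_a\frac{\langle\mathbf 1,V_{j-1}\rangle+s_j(x,a)\langle t_j,V_{j-1}\rangle}m.$$

By induction and (4.3), $V_j=C_j\mathbf 1+\Delta_jM_j$, where $\Delta_0=1$ and

$$\Delta_j=(1-c)^k\,\Delta_{j-1}\,\frac{\langle t_j,M_{j-1}\rangle}m\ge(1-c)^{k+2}\Delta_{j-1}.$$

The numbers $C_{n+1}$ and $\Delta_{n+1}$ do not depend on $s_{n+1}$. The two value functions therefore differ at some root by $\Delta_{n+1}\ge(1-c)^{(k+2)(n+1)}$. The common output is at distance at least $\Delta_{n+1}/2$ from one of them. □

### 4.2. Examples

Let $c\le\frac12$, and let $\varepsilon$ be smaller than a suitable absolute constant.

**Example 4.1.** *(Polynomial size)* Take $k=1$ and $\ell=\lceil1/c\rceil$. Deterministic algorithms with calls of kinds (a), (b) and (c) need $\Omega(c^{-1}\log(1/\varepsilon))$ rounds to guarantee error $\varepsilon$. The number of states is polynomial in $J$, $1/c$ and $\log(1/\varepsilon)$. By Theorem 2.1, one stopping problem per round already achieves this order.

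**Example 4.2.** *(Two impulses per state)* Take $\ell=2$ and $k=\lceil\log_2(1/c)\rceil$. The same algorithms need

$$\Omega\Big(\frac{\log(1/\varepsilon)}{c\,\log(1/c)}\Big)$$

rounds, again on problems of polynomial size.

## Conclusion

We have found the exact worst-case number of optimal stopping problems needed to solve an impulse control problem with a fixed cost, when the generator is accessible only through subproblems and the state space may be arbitrarily large. The classical iteration attains this number. Randomisation, exact policy evaluations and exact solutions of problems with boundedly many candidate impulses do not reduce it. In the corresponding model for Markov decision processes, value iteration and policy iteration are exactly optimal.

A better guarantee must therefore depend on the size or structure of the problem, or use other information about the generator. We have not determined whether the lower bounds for randomised algorithms hold on problems of polynomial size, or whether the factor $\log(1/c)$ in Example 4.2 can be removed.
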